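# The Price of Few Rounds in Locally Private Marginal Release

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-round locally private protocol needs $d^{\Theta(\sqrt k)}$ users to estimate the cells of the $k$-way marginals of $d\gg k$ attributes to constant error. Once a second round is allowed, the published lower bounds at constant error are only polynomial in $d$. In this paper we give a lower bound for every number of rounds $r$. Any constant error below $1/2$ requires $(d/k)^{\Omega(k^{1/\kappa_r}/r)}$ users, where $\kappa_r=4((3/2)^r-1)$, even if every user speaks in every round. A population of polynomial size therefore needs $\Omega(\log\log k)$ rounds. The main tool encodes $n$ bits jointly, so that each is the OR of its own block and any $t$ bits of the encoding reveal nothing. We show that the optimal block length for such an encoding is $\Theta(t^2\sqrt n)$, whereas encoding the bits independently needs $\Omega(t^2 n)$.

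## 1 Introduction

Under local differential privacy (LDP), users randomize their own reports, and the analyst compensates by recruiting more users. Cormode, Kulkarni and Srivastava [3] asked how many are needed to materialize the $k$-way marginal tables of $d$ binary attributes. Their best protocol samples Hadamard coefficients and reaches total variation error $\alpha$ with $\tilde O((2d)^k/(\epsilon\alpha)^2)$ users.

They identified two other techniques from the centralized model. The first, Chebyshev approximation, is now well understood in the local model. If it is enough to know each *cell* of a table to constant error, it reduces the population to $d^{O(\sqrt k)}$ [18, 19], and no one-round protocol does substantially better [8]. The second, multiplicative weights, they set aside because it would take many rounds of communication. This leaves the question of what a small amount of interaction can buy.

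**Motivating example: symptom surveys.** A health application records which of $d$ symptoms each user has had. After collection, an analyst names $k$ symptoms and asks what fraction of users had none of them. This is one cell of one marginal, and an error of ten percentage points would be acceptable. Each round of collection takes days, since devices must come online, so the analyst can afford three or four rounds. Does this make a population of size $\mathrm{poly}(d)$ sufficient for every $k$? We show that it does not, even to tell a cell containing 99% of the users from one containing 1%. ∎

**Our Contributions.** We discuss earlier work in Section 2 and fix the model in Section 3. Section 4 gives the main result (Theorem 1), a single lower bound covering all $d$, $k$ and $r$. For $r=1,2,3,4$ the exponent of $d/k$ grows as $k^{1/2}$, $k^{1/5}$, $k^{2/19}$ and $k^{4/65}$. The first of these recovers the optimal one-round bound. The rate of decay comes from a joint encoding whose length we determine up to a constant factor (Theorem 2).

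Section 5 shows that $(1-o(1))\log_{3/2}\ln k$ rounds are necessary for a polynomial population. It also shows that our hard populations become easy with one more round, and that for tables of all orders the exponent does fall between one round and two.

We do not settle the case of unlimited rounds, and we do not claim that the exponents for $r\ge2$ are optimal.

## 2 Related Work

### 2.1 Interaction in the Local Model

Kasiviswanathan et al. [14] related LDP to statistical queries, and separated one round from two using *masked parity*. In that problem the first round learns a key which the second round needs. Our populations use this idea of a key that unlocks the next step. Daniely and Feldman [4] obtained one-round lower bounds for natural learning problems. Joseph, Mao and Roth [13] separated $r$ from $r+1$ sequentially interactive rounds by pointer chasing. They also showed that users who speak repeatedly can be exponentially more useful than users who speak once. We therefore treat repeated speech directly, using the product form of transcript probabilities, as Duchi and Rogers [7] do.

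### 2.2 Releasing Marginals

**One round.** Wang, Gaboardi and Xu [19] brought the Chebyshev method of Thaler, Ullman and Vadhan [18] to the local model. Edmonds, Nikolov and Ullman [8] characterized one-round release by a factorization norm, and deduced the lower bound $(d/k)^{\Omega(\sqrt k)}$. This is the closest result to ours.

**Many rounds.** Gupta et al. [11] showed that, with statistical queries, releasing cells is equivalent to agnostically learning conjunctions. The known lower bound for adaptive queries comes from hidden parities, and has the form $d^{\Omega(\log(1/\alpha))}$ [9]. It is polynomial at constant error $\alpha$. Stronger bounds are known for correlational queries [10]. Diakonikolas, Kane and Ren [6], and Chen, Patel and Servedio [2], learn conjunctions with complexity $2^{\tilde O(d^{1/3})}$, so the one-round bound cannot survive unchanged under interaction.

**Tools.** Sharing *one* bit so that it is recovered by an OR is the subject of visual cryptography [15]. Bogdanov et al. [1] showed that it is dual to polynomial approximation. Lemma 2 below is the calculation underlying Sherstov's pattern matrix method [17]. The proof of Theorem 2 uses a classical device, Riesz products with imaginary coefficients. It also uses extrapolation in the complex plane, in the spirit of work on population recovery [5, 16].

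## 3 Model And Preliminaries

There are $N$ users, each holding a record in $\{0,1\}^d$.

### 3.1 Protocols With Rounds

In each of $r$ rounds, all users simultaneously publish a message from a countable set. A message may be empty. It may depend on the user's record and private coins, on public coins, and on everything published earlier. Computation is unrestricted.

**Definition 1 (LDP).** A protocol is $\epsilon$-LDP if, for every value of the public coins, changing one record changes the probability of each transcript by a factor of at most $e^\epsilon$.

### 3.2 Cells and Hadamard Coefficients

A *cell of order $j$* fixes the values of $j$ attributes. Its *value* is the fraction of users whose records agree with it.

**Definition 2 (Accuracy).** A protocol is $(k,\alpha)$-accurate if, for every dataset and every cell of order at most $k$, the estimate computed from the transcript is within $\alpha$ of the cell's value with probability at least $2/3$.

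The cell is named after the protocol ends. Up to a factor of two in $\alpha$, the total variation guarantee of [3] implies this one, so our lower bounds apply to both. Error $1/2$ is achieved by always answering $1/2$.

For a set $T$ of coordinates, write $\chi_T(x)=(-1)^{\sum_{i\in T}x_i}$. A real function on a cube expands as $f=\sum_T\hat f(T)\chi_T$, and $\sum_T\hat f(T)^2\le\|f\|_\infty^2$. We use two classical facts about polynomials.

**Fact 1 (Chebyshev).** The degree-$D$ Chebyshev polynomial satisfies $|T_D|\le1$ on $[-1,1]$. For $x\ge0$, both $T_D(1+x)\ge1+D^2x$ and $T_D(1+x)\ge\frac12(1+\sqrt{2x})^D$ hold.

**Fact 2 (Bernstein).** Let $q$ be a complex polynomial of degree at most $D$ with $|q|\le1$ on $[-1,1]$. For $R>1$, we have $|q|\le R^D$ inside the ellipse with foci $\pm1$ and semi-axes $(R\pm R^{-1})/2$. Taking $R=e^{1/D}$ gives $|q(w)|\le e$ for all complex $|w|\le1/D$.

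## 4 Lower Bounds for Marginal Release

Throughout, $\kappa_r=4((3/2)^r-1)$.

**Theorem 1.** There is an absolute constant $c>0$ with the following property. Let $1\le k\le d$, $r\ge1$, $\epsilon>0$ and $0<\eta\le1/2$. Put
$$t=\big\lfloor c\,\eta^{3/2}k^{1/\kappa_r}\big\rfloor,\qquad B=\big\lfloor2(d/k)^{1/r}\big\rfloor .$$
If $t\ge1$, then every $r$-round $\epsilon$-LDP protocol that is $(k,\frac12-\eta)$-accurate has
$$N\ \ge\ \frac{B^{\,t+1}}{72\,r\,(e^\epsilon-1)^2}.$$

Note that $B\ge\max\{2,(d/k)^{1/r}\}$, so the bound is meaningful both for $d\gg k$ and for $d=k$.

The idea is as follows. To defeat one round, we hide a bit in high-order correlations and encrypt the result with a key. The key itself leaks through low-order correlations, so a second round recovers the bit. We therefore hide the *entire encrypted string* in high-order correlations, encrypt again with a new key, and repeat. Each round then exposes just one key.

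The difficulty is that the original bit must remain readable from a single cell. A cell tolerates no errors, so all the bits of a layer must decode correctly at once. We first solve this encoding problem, then build the populations, and finally bound what a protocol learns about them. The longer proofs are in the Appendix.

### 4.1 Masks

**Definition 3 (Mask).** An $(n,t,\gamma)$-mask of block length $M$ is a randomized map $E:\{0,1\}^n\to\{0,1\}^{[n]\times[M]}$ with two properties.

* *Hiding.* The joint distribution of any $t$ output bits is the same for all inputs.
* *Decoding.* For every input $z$ and every $S\subseteq[n]$,
$$\Pr\Big[\bigvee_{a\in S,\ m\in[M]}E(z)_{a,m}\ \ne\ \bigvee_{a\in S}z_a\Big]\le\gamma .$$

**Theorem 2.** Let $n,t\ge1$ and $0<\gamma\le1/6$.

(a) There is an $(n,t,\gamma)$-mask with $M\le C_0\,t^2\sqrt n/\gamma^3$, where $C_0$ is an absolute constant.

(b) If $t\ge2$, every $(n,t,\gamma)$-mask has $M\ge t^2\sqrt n/45$. If its blocks are independent given the input, then $M=\Omega(t^2n)$.

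Hiding forces a block with input 0 to contain ones occasionally. The saving in (a) comes from placing all these failures on one common event. Within that event, the blocks fluctuate enough to cancel the low-order moments of any input.

### 4.2 Layered Populations

Fix integers $r,t\ge1$ and $B\ge2$, and let $0<\gamma\le1/24$.

**Positions and rails.** Level 0 has one position, $\Lambda_0=\{\ast\}$. Write $n_j=|\Lambda_j|$. A *rail* at level $j$ is a pair $(l,e)\in\Lambda_j\times\{0,1\}$. For $1\le j\le r$, let $E_j$ be the $(2n_{j-1},t,\gamma2^{-j})$-mask of Theorem 2(a), with inputs indexed by the rails of level $j-1$. Let $M_j$ be its block length, and set
$$\Lambda_j=\Lambda_{j-1}\times\{0,1\}\times[M_j].$$

**Keys.** A *literal* is a pair $\ell=(i,\sigma)\in[B]\times\{0,1\}$. It acts on $u\in\{0,1\}^B$ by $\ell(u)=u_i\oplus\sigma$. The key $s^j$ assigns a literal $s^j_l$ to each $l\in\Lambda_j$. Write $s=(s^1,\dots,s^r)$.

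**Seeds.** Given a bit $b$ and keys $s$, we generate strings $x^j\in\{0,1\}^{\Lambda_j}$. The level-$j$ rail $(l,e)$ is *on* if $x^j_l=e$. Start from $x^0_\ast=b$, and for $j=1,\dots,r$ do the following.

1. Apply $E_j$ to the on/off indicators of the level-$(j-1)$ rails, obtaining $z^j\in\{0,1\}^{\Lambda_j}$.
2. For each $l\in\Lambda_j$, draw a fresh uniform *pad* $u^j_l\in\{0,1\}^B$.
3. Set $x^j_l=z^j_l\oplus s^j_l(u^j_l)$.

The *seed* is $(u^1,\dots,u^r,x^r)$. The pads are never masked, so $n_r$ does not depend on $B$. This is what lets $d$ grow while $k$ stays fixed.

**Records.** A position $l_r\in\Lambda_r$ determines its ancestors through $l_j=(l_{j-1},e_j,m_j)$. For each $l_r$ and each choice of literals $\ell_1,\dots,\ell_r$, define the *path attribute*
$$A[l_r;\ell_1,\dots,\ell_r]=\bigwedge_{j=1}^r\big[\ell_j(u^j_{l_j})\ne e_{j+1}\big],\qquad\text{where } e_{r+1}:=x^r_{l_r}.$$
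A record consists of the seed and all the path attributes. It is a fixed function of the seed, which does not involve $b$ or $s$. Since $n_j\ge2n_{j-1}$, its length is at most
$$2Bn_r+n_r+(2B)^rn_r\le3(2B)^rn_r.\tag{1}$$
We write $P_{b,s}$ for its distribution.

**Lemma 1.** For each rail at level $j$ there is a function of the seed, determined by $s^{j+1},\dots,s^r$, that equals the rail's on/off indicator with probability at least $1-\gamma$. Moreover, there is a cell $c_s$ of order $n_r/2$ which has probability at least $1-\gamma$ under $P_{0,s}$ and at most $\gamma$ under $P_{1,s}$.

*Proof.* Let $S_j$ contain just the given rail. For $i>j$ define a set of level-$i$ rails by
$$S_i=\big\{\big(l,\,1\oplus s^i_l(u^i_l)\big):\ l\in S_{i-1}\times[M_i]\big\}.$$
The rail of $S_i$ at position $l$ is on exactly when $z^i_l=1$. The set $S_{i-1}$ and the input of $E_i$ are both determined before the coins of $E_i$ are drawn. By the decoding property, the events "some rail of $S_i$ is on" and "some rail of $S_{i-1}$ is on" differ with probability at most $\gamma2^{-i}$. These errors sum to at most $\gamma$. The event for $S_r$ is a function of the seed and $s^{j+1},\dots,s^r$, which proves the first claim.

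Now start from the rail $(\ast,1)$. Unwinding the definition, some rail of $S_r$ is on exactly when $A[l_r;s^1_{l_1},\dots,s^r_{l_r}]=1$ for some $l_r$ with $e_1=1$. Let $c_s$ set these $n_r/2$ attributes to 0. ∎

### 4.3 Master Theorem for Rounds

Let $H_j$ be the distribution of records obtained by replacing the input of $E_j$ with the all-zero string. It depends only on $s^j,\dots,s^r$. Write $Pf$ for the expectation of $f$ under $P$. The next lemma says that a test chosen without knowing $s^j$ cannot see beneath layer $j$.

**Lemma 2.** Fix $b$ and every key except $s^j$, and let $s^j$ be uniform. If $f$ is a fixed function of the record with values in an interval of length $L$, then
$$\mathsf E_{s^j}\big(P_{b,s}f-H_jf\big)^2\le L^2B^{-(t+1)}.$$

Applying this once per round, from the outermost layer inwards, gives the following.

**Theorem 3.** Draw $b$ and $s$ uniformly, and give the $N$ users independent records from $P_{b,s}$. Run any $r$-round $\epsilon$-LDP protocol. Any rule that guesses $b$ from the transcript, the public coins and *all the keys* succeeds with probability at most
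$$\frac12+(e^\epsilon-1)\sqrt{\frac{rN}{2B^{t+1}}}.$$

Theorem 1 follows because an accurate estimate of $c_s$ reveals $b$. Each layer takes $n_{j-1}$ to roughly $t^2n_{j-1}^{3/2}$, so $n_r$ is roughly $t^{\kappa_r}$. With independent blocks it would be $t^{2^{r+1}-2}$. By Theorem 2(b), no choice of masks improves $\kappa_r$ in this construction.

## 5 Applications and Extensions

### 5.1 Populations of Polynomial Size

**Corollary 1.** Fix $\epsilon>0$ and $\alpha<1/2$.

(a) Suppose that, for all $d\ge k$, there are $(k,\alpha)$-accurate $\epsilon$-LDP protocols with $r(k)$ rounds and at most $F(k)\,d^C$ users. Here $C$ is a constant and $F$ is any function. Then $r(k)\ge(1-o(1))\log_{3/2}\ln k$.

(b) A $(d,\alpha)$-accurate $\epsilon$-LDP protocol with $\exp(\mathrm{polylog}\,d)$ users needs $(1-o(1))\log_{3/2}\ln d$ rounds.

*Proof.* For (a), let $d\to\infty$ in Theorem 1. Either $t=0$ or $(t+1)/r\le C$. In both cases $k^{1/\kappa_r}=O(r)$, so $\ln k=O((3/2)^r\ln(2r))$.

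For (b), we may assume $r\le\ln d$. Here $B=2$, so $t\le\mathrm{polylog}\,d$. This gives $\ln d=O((3/2)^r\ln\ln d)$. ∎

The corollary applies to local versions of multiplicative weights [12], and to any other mechanism that chooses new measurements from earlier answers. It holds however many measurements are made in each iteration.

### 5.2 One More Round

The populations of Section 4.2 are hard only because rounds are scarce.

**Theorem 4.** Let $\epsilon\le1$, and let the records be drawn independently from an unknown $P_{b,s}$ on $d$ attributes. An $(r+1)$-round $\epsilon$-LDP protocol with $O(d\log d/\epsilon^2)$ users, each sending one bit, finds $b$ and $s$ with probability $0.99$. It thereby determines every marginal of $P_{b,s}$ exactly.

For $k=d$ and fixed $r$ and $\epsilon$, the last round thus takes this family from $\exp(\Omega(d^{1/\kappa_r}))$ users to nearly linearly many.

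### 5.3 The Exponent Must Depend on the Rounds

For $k=d$, Theorem 1 gives $\exp(\Omega(d^{1/2}))$ users with one round and $\exp(\Omega(d^{1/5}))$ with two. Some decline is unavoidable on arbitrary data. We show this by arranging the idea of heavy coordinates from [6] into two rounds.

**Theorem 5.** For fixed $\alpha>0$ and any $\epsilon\le1$, there is a two-round $(d,\alpha)$-accurate $\epsilon$-LDP protocol with $\epsilon^{-2}\exp(O(d^{1/3}\log d))$ users.

## 6 Concluding Remarks

No constant number of rounds allows locally private marginal release from a polynomial population, even when only one cell is requested and almost any error is tolerated. Two questions remain. The first is the exact exponent for $r\ge2$; for two rounds and tables of all orders it lies between $1/5$ and $1/3$. The second is whether polynomially many users suffice at constant error when rounds are unlimited. Theorem 4 shows that a negative answer would need different hard populations.

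## Appendix A: Deferred Proofs

### Proof of Theorem 2(a)

Put $h=\gamma/(82t)$ and $v=h^2/(5\sqrt n)$.

*Step 1: from bits to densities.* We will construct probability measures $\Pi_z$ on $[0,1]^n$, for $z\in\{0,1\}^n$, such that

(i) their moments of total degree at most $t$ do not depend on $z$;

(ii) $\Pi_z$ puts mass at least $1-\gamma/2$ on the point $vz$.

Given these, let $M=\lceil\ln(2/\gamma)/v\rceil\le C_0t^2\sqrt n/\gamma^3$. Draw $\theta\sim\Pi_z$, and fill block $a$ with independent Bernoulli($\theta_a$) bits. The conditional probability of a pattern on $t$ bits is a polynomial of degree at most $t$ in $\theta$, so (i) gives hiding.

When $\theta=vz$, the OR over $S$ can be wrong only if $z_a=1$ for some $a\in S$ and the first such block is all zero. This has probability at most $(1-v)^M\le\gamma/2$. Together with (ii), this gives decoding.

*Step 2: a family of complex densities.* Let $\phi(\xi)=\sqrt{12}\min\{\xi,1-\xi\}$ on $[0,1]$, and $\phi=0$ elsewhere. Then $\phi$ is $\sqrt{12}$-Lipschitz and $\int\phi^2=1$. Let $Y$ have density $\phi^2$. For $w\in I=[-\frac12,\frac12]$, put
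$$\rho=w^2+h^2,\qquad\zeta=\frac{w}{\mathrm ih}.$$
Let $g_w$ and $g_w^+$ be the densities of $\rho Y$ and $v+\rho Y$. Both are supported in $[0,1]$. Define
$$K_{w,z}(\theta)=\prod_{a=1}^n\Big(g_w(\theta_a)+z_a\zeta\,\big(g_w^+(\theta_a)-g_w(\theta_a)\big)\Big).$$
Let $p(\theta)=\prod_a\theta_a^{\nu_a}$ be a monomial of total degree at most $t$. Factors with $\nu_a=0$ integrate to 1, so
$$q_{p,z}(w):=\int pK_{w,z}=\prod_{a:\,\nu_a\ge1}\Big(\mathsf E(\rho Y)^{\nu_a}+z_a\zeta\big(\mathsf E(v+\rho Y)^{\nu_a}-\mathsf E(\rho Y)^{\nu_a}\big)\Big).$$
The inner difference has degree at most $\nu_a-1$ in $\rho$. Hence the right side is a polynomial in $w$ of degree at most $2t$, and we may evaluate it at complex $w$. At $w=\mathrm ih$ we have $\rho=0$ and $\zeta=1$. At $w=0$ we have $\zeta=0$. Therefore
$$q_{p,z}(\mathrm ih)=p(vz),\qquad q_{p,z}(0)\text{ is real and does not depend on }z.\tag{2}$$

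*Step 3: a common majorant.* For $w\in I$ the number $\zeta$ is purely imaginary. So, for every $z$,
$$|K_{w,z}(\theta)|\le\prod_aG_w(\theta_a),\qquad\text{where }G_w=\sqrt{g_w^2+|\zeta|^2(g_w^+-g_w)^2}.$$
Put $\delta=v/\rho$. Since $\rho\ge h^2$ and $\rho\ge2|w|h$,
$$\delta\le\frac1{5\sqrt n},\qquad|\zeta|\delta\le\frac1{10\sqrt n}.$$
Rescaling by $\rho$ gives $\int G_w=\int_0^2\sqrt{\phi^4+|\zeta|^2\Delta^2}$, where $\Delta(\xi)=\phi(\xi-\delta)^2-\phi(\xi)^2$. The Lipschitz bound gives $|\Delta|\le2\sqrt{12}\,\delta\phi+12\delta^2$. Thus
$$\sqrt{\phi^4+|\zeta|^2\Delta^2}\le\sqrt{\phi^4+48|\zeta|^2\delta^2\phi^2}+12|\zeta|\delta^2\le\phi^2+24|\zeta|^2\delta^2+12|\zeta|\delta^2\le\phi^2+\frac{1}{2n}.$$
It follows that $\int G_w\le1+1/n$, and the majorant has total mass at most $e$.

*Step 4: extrapolation.* Let $q$ be a complex polynomial of degree at most $2t$ with $|q|\le1$ on $I$. By Fact 2, after rescaling, $|q(w)|\le e$ for $|w|\le1/(4t)$. The Schwarz lemma then gives
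$$|q(\mathrm ih)-q(0)|\le(e+1)\,4th\le15th.$$
By the Hahn–Banach and Riesz representation theorems, there is a complex measure $\lambda$ on $I$, of total variation at most $15th$, such that $\int q\,d\lambda=q(\mathrm ih)-q(0)$ for every $q$ of degree at most $2t$. Define
$$\Omega_z(\theta)=\mathrm{Re}\int K_{w,z}(\theta)\,d\lambda(w),\qquad\Gamma(\theta)=\int\prod_aG_w(\theta_a)\,d|\lambda|(w).$$
By Step 3, $|\Omega_z|\le\Gamma$ pointwise, and $\int\Gamma\le15e\,th\le\gamma/2$. By (2),
$$\int p\,\Omega_z=p(vz)-q_{p,z}(0).$$
In particular $\int\Omega_z=0$. Writing $\mathbf 1_{vz}$ for the unit point mass at $vz$, it follows that
$$\Pi_z=\frac{\mathbf 1_{vz}+(\Gamma-\Omega_z)\,d\theta}{1+\int\Gamma}$$
is a probability measure satisfying (ii). Its moment against $p$ is $\big(q_{p,z}(0)+\int p\,\Gamma\big)/\big(1+\int\Gamma\big)$, which does not depend on $z$. This proves (i). ∎

### Proof of Theorem 2(b)

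Let $D=\lfloor t/2\rfloor\ge t/3$ and $\tau=T_D(1+2/M)$. Define
$$q(w)=\frac{\tau-T_D\big(1+2(1-w)/M\big)}{\tau+1}.$$
By Fact 1, $q(0)=0$ and $\beta\le q\le1$ on $[1,M]$, where $\beta=D^2/(M+D^2)$.

Let $Q_a$ be $q$ applied to the number of ones in block $a$. It has degree at most $t/2$ in the output bits. By hiding, $\mathsf EQ_a$ and $\mathsf EQ_aQ_{a'}$ do not depend on the input. Comparing inputs with $z_a=1$ and $z_a=0$ gives
$$(1-\gamma)\beta\le\mathsf EQ_a\le\gamma.\tag{3}$$
Hence $\beta\le1/5$. This means $M\ge4D^2$, and so $\beta\ge4D^2/(5M)$.

Now take a uniform input $z$, and let $V=\frac1n\sum_a(2z_a-1)Q_a$. The cross terms of $V^2$ average to zero, so $\mathsf EV^2\le1/n$.

Let $W$ be the fraction of the $n$ blocks that have input 1 and are nonzero. Then $\mathsf EW\ge(1-\gamma)/2$. With probability at least $1-\gamma$, all blocks with input 0 are zero, and in that case $V\ge\beta W$. Thus
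$$n^{-1/2}\ge\mathsf E|V|\ge\beta\Big(\frac{1-\gamma}2-\gamma\Big)\ge\frac\beta4\ge\frac{D^2}{5M},$$
which gives $M\ge t^2\sqrt n/45$.

Finally, on the all-zero input, (3) shows that each block is nonzero with probability at least $5\beta/6$. If the blocks are independent, decoding requires $(1-5\beta/6)^n\ge5/6$. Then $\beta=O(1/n)$, and so $M=\Omega(t^2n)$. ∎

### Proof of Lemma 2

Subtract a constant so that $|f|\le L/2$. The pads $u^1,\dots,u^{j-1}$ are uniform under both distributions. By Jensen's inequality, it suffices to prove the bound with these pads fixed.

Let $\mu$ and $\mu'$ be the resulting laws of $z^j$ under $P_{b,s}$ and $H_j$. Neither depends on $s^j$. Both are mixtures of output distributions of $E_j$. So $\Delta_T=\mu\chi_T-\mu'\chi_T$ vanishes for $|T|\le t$, and $|\Delta_T|\le2$ for all $T$.

Let $F(u^j,x^j)$ be the expectation of $f$ over layers $j+1,\dots,r$. This function is the same under both distributions, does not depend on $s^j$, and satisfies $|F|\le L/2$. Expand it as
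$$F=\sum_{U,T}\hat F(U,T)\,\chi_U(u^j)\,\chi_T(x^j).$$
Write $s^j_l=(i_l,\sigma_l)$ and $U_T=\{(l,i_l):l\in T\}$. Then $\chi_T(x^j)=\chi_T(z^j)\chi_T(\sigma)\chi_{U_T}(u^j)$. Since $u^j$ is uniform and independent of $z^j$, the difference of the two expectations is
$$\sum_{|T|>t}\Delta_T\,\chi_T(\sigma)\,\hat F(U_T,T).$$
Averaging its square over $\sigma$ leaves $\sum_{|T|>t}\Delta_T^2\hat F(U_T,T)^2$. The set $U_T$ takes any given value with probability at most $B^{-|T|}$. Averaging over the $i_l$ therefore gives at most
$$4B^{-(t+1)}\sum_{U,T}\hat F(U,T)^2\le L^2B^{-(t+1)}.\qquad∎$$

### Proof of Theorem 3

Fix the public coins.

*Product form.* The probability of a partial transcript, given the dataset, is a product of one factor per user. Each factor is the probability that this user produces her own messages when the others' messages are as recorded. It depends on no record but hers.

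Consider a possible transcript $\tau$ of the first $i-1$ rounds, and one user. Let $g(\cdot)$ be her factor, as a function of her record. Let $f_m(\cdot)$ be her factor once she also sends $m$ in round $i$, so that $\sum_mf_m=g$. Discard those $m$ with $f_m\equiv0$. Definition 1 also holds for prefixes of transcripts, and the other users' factors cancel in the ratio. Hence
$$c_m\le f_m\le e^\epsilon c_m,\qquad\text{where }c_m=\min f_m>0.\tag{4}$$
Write $P=P_{b,s}$. Given $b$, $s$ and $\tau$, the round-$i$ messages are independent, and this user sends $m$ with probability $p_m=Pf_m/Pg$.

*An ideal experiment.* Draw $b$ and $s$ as before. In round $i$, put $j=r-i+1$, and let each user independently send $m$ with probability $h_m=H_jf_m/H_jg$, using her own $f_m$ and $g$.

This experiment never consults $b$, so any rule guesses $b$ with probability at most $1/2$. Its first $i-1$ rounds consult only $s^{j+1},\dots,s^r$. Hence $s^j$ is uniform given $\tau$, $b$ and the other keys.

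*One message.* Put $\rho_m=Pf_m/H_jf_m$, so that $Pg/H_jg=\sum_mh_m\rho_m$. Using $\ln x\le x-1$ twice,
$$\mathrm{KL}(h\,\|\,p)=\ln\Big(\sum_mh_m\rho_m\Big)+\sum_mh_m\ln\frac1{\rho_m}\le\sum_mh_m\frac{(\rho_m-1)^2}{\rho_m}=\sum_m\frac{(Pf_m-H_jf_m)^2}{H_jg\cdot Pf_m}.$$
By (4), $Pf_m\ge c_m$ and $H_jg\ge\sum_{m'}c_{m'}$. Also, $f_m$ is determined by $\tau$ and takes values in an interval of length $(e^\epsilon-1)c_m$. Lemma 2 now gives
$$\mathsf E_{s^j}\mathrm{KL}(h\,\|\,p)\le\sum_m\frac{(e^\epsilon-1)^2c_m^2B^{-(t+1)}}{c_m\sum_{m'}c_{m'}}=(e^\epsilon-1)^2B^{-(t+1)}.$$

*All messages.* Apply the chain rule, with expectations taken in the ideal experiment. The divergence of the ideal law of $(b,s,\text{transcript})$ from the real one is at most $rN(e^\epsilon-1)^2B^{-(t+1)}$. Pinsker's inequality bounds their total variation distance by the square root of half this quantity, which proves the theorem. ∎

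### Proof of Theorem 1

Use the construction of Section 4.2 with the stated $t$ and $B$, and with $\gamma=\eta/12$.

*The construction fits.* Put $A=3C_0t^2/\gamma^3$. By Theorem 2(a),
$$n_j=2n_{j-1}M_j\le A\,8^j\,n_{j-1}^{3/2},\qquad n_0=1.$$
We have $\sum_{j=1}^r(3/2)^{r-j}=\kappa_r/2$ and $\sum_{j\ge1}j(2/3)^j=6$. So
$$\log_2n_r\le\sum_{j=1}^r(3/2)^{r-j}(\log_2A+3j)\le\frac{\kappa_r}2\log_2A+18\,(3/2)^r.$$
Further, $\log_2(3\cdot4^r)\le4(3/2)^r$ and $(3/2)^r\le\frac34\kappa_r$. Therefore
$$3\cdot4^rn_r\le(2^{34}A)^{\kappa_r/2}\le k,$$
where the last step holds by the choice of $t$ when $c$ is small enough. Thus $c_s$ has order at most $k$. By (1), a record has length at most $3n_r4^r(d/k)\le d$. We fill any remaining attributes with zeros.

*Accuracy reveals $b$.* By Lemma 1 and Markov's inequality, with probability at least $11/12$ the value of $c_s$ on the sampled dataset is above $1-\eta$ if $b=0$, and below $\eta$ if $b=1$. Guess $b=0$ exactly when the protocol's estimate of $c_s$ exceeds $1/2$. This guess is correct with probability at least $2/3-1/12=7/12$. Theorem 3 then gives
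$$(e^\epsilon-1)^2\frac{rN}{2B^{t+1}}\ge\frac1{144},$$
which is the claimed bound. ∎

### Proof of Theorem 4

Rounds $1,\dots,r$ find $s^r,\dots,s^1$ in that order. Suppose $s^{j+1},\dots,s^r$ are known. By Lemma 1, for each $l\in\Lambda_j$ a user can compute a bit $\tilde x_l$ that equals $x^j_l$ with probability at least $1-\gamma$. By hiding, $z^j_l$ has the same law as it does on the all-zero input, so $\Pr[z^j_l=1]\le\gamma$.

Write $s^j_l=(i_l,\sigma_l)$, and consider the mean of $\tilde x_l\oplus u^j_{l,i}$. It is within $2\gamma$ of $\sigma_l$ if $i=i_l$, and within $\gamma$ of $1/2$ otherwise. As $\gamma\le1/24$, estimates of these $Bn_j$ means to within $1/8$ determine $s^j$. Round $r+1$ estimates the probability of $c_s$ to the same accuracy, and so finds $b$.

There are $1+\sum_jBn_j\le d$ means in total. Estimate each by $\epsilon$-randomized response on its own group of $O(\log d/\epsilon^2)$ users. Hoeffding's inequality and a union bound complete the proof. ∎

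### Proof of Theorem 5

Probabilities here refer to a uniformly chosen user's record $x$. Let $z=(x,\bar x)\in\{0,1\}^{2d}$, so that every cell has the form $z_S=0$.

In each round, we estimate the means of some number $Q$ of Boolean functions. Every user picks one function at random and reports its index, together with its value under $(\epsilon/2)$-randomized response. By Hoeffding's inequality, $\mathrm{poly}(Q,1/\tau)/\epsilon^2$ users give accuracy $\tau$ on all of them with probability $0.9$.

Put $m=\lceil d^{1/3}\rceil$ and $R=\lceil24d/(m\alpha)\rceil$.

*Round 1.* Estimate $\Pr[z_T=0,\ z_a=1]$ to within $1/m$, for every $a$ and every $T$ with $|T|\le m$. Let $C_T$ be the set of $a$ whose estimate is at most $2/m$. Let $G_T$ be the indicator that $z_T=0$ and $z$ has at most $R$ ones in $C_T$. By Markov's inequality,
$$\Pr[z_T=0,\ G_T=0]\le\frac{2d\cdot3/m}{R}\le\frac\alpha4.$$

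Every $S$ has a set $T$ with $|T|\le m$ and $T\subseteq S\subseteq C_T$. To find it, start from $T=\emptyset$ and repeatedly add an element of $S\setminus C_T$. Each step lowers $\Pr[z_T=0]$ by more than $1/m$, so there are fewer than $m$ steps.

*Round 2.* By Fact 1, there is a polynomial $q$ of degree $D=O(\sqrt R\log(2/\alpha))$ with $q(0)=1$ and $|q|\le\alpha/4$ on $[1,R]$. For $S$ and $T$ as above, write $|z_S|$ for the number of ones in $S$. Then
$$\big|\mathsf E[G_T\,q(|z_S|)]-\Pr[z_S=0]\big|\le\alpha/2.$$
Where $G_T=1$, Newton's forward difference formula gives
$$q(|z_S|)=\sum_{U\subseteq S,\ |U|\le\min(D,R)}q_{|U|}\prod_{a\in U}z_a,\qquad|q_i|\le2^i.$$
The coefficients have total magnitude at most $(4d+1)^D$. It therefore suffices to estimate $\mathsf E[G_T\prod_{a\in U}z_a]$, for all $|T|\le m$ and $|U|\le D$, to within $\frac\alpha2(4d+1)^{-D}$. For fixed $\alpha$, both $m$ and $D$ are $O(d^{1/3})$, which gives the stated number of users. ∎
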